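# Empirical Estimates in Stochastic Optimization: The Archimedean Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

For objectives that are Lipschitz in an $s$-dimensional random element, Kaňková proposed to bound the error of the empirical optimal value by the Wasserstein distances of the one-dimensional marginals. Multivariate Pareto distributions were the motivating example. For $s\ge3$ the resulting rates can fail even for these distributions, since the error from $N$ observations may be of order $N^{-1/s}$.

We determine what can be recovered when the dependence is Archimedean, as it is in the Pareto case. Both the generator and the continuous marginals are unknown. For $s\ge 3$, finite means and large independent samples, we construct an estimate whose error is, with probability at least $1-1/N$, at most $Cs^2(\log N)^{3/2}$ times the expected marginal bound. Under Pareto tails with smallest index $\alpha>1$, the best convergence exponent over this class is $\min\{1/2,\,1-1/\alpha\}$, independently of $s$.

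Marginals alone do not suffice. For $\mathcal L_1$-symmetric distributions with bounded means, the optimal value is a Hölder function of the $r$-dimensional marginal, $r<s$, with the exact exponent $1/(s-r+1)$. If each observation shows only $r$ components, the worst-case loss of every decision rule is at least of order $N^{-1/(2(s-r)+1)}$.

**Key words**

Stochastic programming, stability, Wasserstein metric, empirical estimates, convergence rate, lower bounds, heavy tails, multivariate Pareto distribution, Archimedean copula

## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector with distribution function $F$, marginals $F_i$ and finite mean. Let $X\subset R^n$ be nonempty and compact. Let $g_0(x,z)$ be continuous, and Lipschitz in $z$ with a constant $L$ for the $\mathcal L_1$ norm $\|\cdot\|$. We consider the problem:

Find
$$\varphi(F)=\inf\{\mathsf E_F\, g_0(x,\xi)\mid x\in X\}.\tag{1}$$

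The usual estimate of $\varphi(F)$ is $\varphi(F^N)$, where $F^N$ is the empirical distribution function of $N$ observations. Let $W(F,G)$ be the Wasserstein distance, that is, the infimum of $\mathsf E\|\xi-\zeta\|$ over all couplings of $F$ and $G$. Then
$$|\varphi(F)-\varphi(G)|\le\sup_{x\in X}|\mathsf E_Fg_0(x,\xi)-\mathsf E_Gg_0(x,\xi)|\le L\,W(F,G).\tag{2}$$

Kaňková [12, Proposition 1] states, for uniformly continuous $g_0$, the stronger bound
$$|\varphi(F)-\varphi(G)|\le L\sum_{i=1}^s\int_{-\infty}^{\infty}|F_i(z)-G_i(z)|\,dz.\tag{3}$$
From it she derives $N^\beta|\varphi(F^N)-\varphi(F)|\to0$ in probability. The range is $\beta<1/2$ for exponential tails, and $\beta<1/2-1/\min_i\alpha_i$ for Pareto tails with indices $\alpha_i$ [12, Theorems 3 and 4]. The attraction of (3) is that the exponent does not depend on $s$ and that each component may have its own tail.

The bound (3) is true if $F$ and $G$ have the same copula [1], [2]. It is false in general, as $g_0=|z_1-z_2|$ and two distributions with equal marginals show. The rates fail too, by a classical argument of Dudley [7] (Theorem 1 below). For $s\ge3$ the general exponent of $W(F,F^N)$ is $\min\{1/s,\,1-1/\min_i\alpha_i\}$ [8]. Without structural assumptions, no estimate of $F$ improves on $1/s$ [15].

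The Pareto distributions considered in [12] do have structure: their survival copula is Archimedean. We therefore ask how far (3) and its consequences can be carried in the class of all distributions with such a copula and continuous marginals. There are two answers.

- No Lipschitz bound by marginals of any dimension $r<s$ is possible. Theorem 2 gives the exact Hölder exponent on the $\mathcal L_1$-symmetric subclass. It also shows that hiding one component of each observation forces a loss of order at least $N^{-1/3}$.
- With complete independent observations, finite means and $s\ge3$, there is an estimate $\hat F^N$ such that, for large $N$ and with probability at least $1-1/N$,
$$W(F,\hat F^N)\le Cs^2(\log N)^{3/2}\sum_{i=1}^s\mathsf E\int_{-\infty}^\infty|F_i(z)-F_i^N(z)|\,dz\tag{4}$$
(Theorem 3). It gives every exponent $\beta<\min\{1/2,\,1-1/\min_i\alpha_i\}$. This exceeds the range stated in [12], and no estimate does better (Theorem 4).

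Nonparametric estimation of Archimedean generators goes back to Genest and Rivest [10], and to Genest, Nešlehová and Ziegel [9] in higher dimensions. We know of no earlier Wasserstein rate for the whole class that is better than the general one in [8].

Our estimate averages the sample over simplices, using the representation of McNeil and Nešlehová [14]. Averaging over a *known* symmetry is an established way of improving Wasserstein rates [5], [17]. Here the symmetry depends on $s+1$ unknown functions. The main point is that a preliminary fit of one bivariate and $s$ univariate distribution functions locates it well enough, even when the fitted distribution is itself a poor Wasserstein approximation.

## 2 Some Definitions and Auxiliary Assertions

We write $\bar F_i=1-F_i$. The letter $C$ denotes absolute constants, and $c_s,C_s$ denote positive constants depending only on $s$.

### 2.1 Archimedean and Pareto Distributions

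Let $s\ge2$. Let $D=(D_1,\dots,D_s)$ be uniform on the simplex $\{d\ge0:\sum_i d_i=1\}$, and let $R>0$ be independent of $D$. The law of $RD$ is called a *simplex distribution*, or $\mathcal L_1$-symmetric. Put
$$H(t)=P\{tD_1>1\}=(1-1/t)_+^{s-1},\qquad \psi(y)=P\{RD_1>y\}=\mathsf E(1-y/R)_+^{s-1}.\tag{5}$$
Thus $\psi(y)=\mathsf EH(R/y)$ for $y>0$. The function $\psi$ is continuous and convex, with $\psi(0)=1$ and $\psi(\infty)=0$. It decreases strictly while it is positive, so $\psi^{-1}$ is defined on $(0,1]$. By [14], the functions $\psi$ in (5) are exactly the generators of $s$-dimensional Archimedean copulas.

**Definition.** $F$ belongs to $\mathcal A_s$, with generator $\psi$, if its marginals are continuous and $(\bar F_i(\xi_i))_{i\le s}$ has the law of $(\psi(RD_i))_{i\le s}$. Equivalently, whenever all $\bar F_i(z_i)>0$,
$$P\{\xi_1>z_1,\dots,\xi_s>z_s\}=\psi\Big(\sum_{i=1}^s\psi^{-1}(\bar F_i(z_i))\Big).$$

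The class contains all simplex distributions and all products of continuous distributions ($\psi(y)=e^{-y}$). It contains the multivariate Pareto distributions of the first kind [13], for which $\psi(y)=(1+y)^{-\alpha}$. The marginals may be changed freely, so the tail indices may differ. Ordinary Archimedean copulas, as opposed to survival copulas, are covered by passing to $-\xi$.

To treat the tails we measure probabilities on a square root scale. For $u\in[0,1]$ let
$$\vartheta(u)=\sqrt u-\sqrt{1-u},\qquad \sigma(u)=\sqrt{\min\{u,1-u\}}.$$
The function $\sigma$ is concave, and $|\vartheta|\le1-\sigma$. Moreover $|\vartheta(u)-\vartheta(v)|=|\sqrt u-\sqrt v|+|\sqrt{1-u}-\sqrt{1-v}|$. Hence $|\vartheta(u)-\vartheta(v)|\le\eta$ implies
$$|\sigma(u)-\sigma(v)|\le\eta,\qquad |u-v|\le2\eta\,\sigma(u)+\eta^2.\tag{6}$$

**Lemma 1.** Let $s\ge3$. Then $\Psi=\vartheta\circ\psi$ is convex and nonincreasing. For $p,q,c\ge0$ and $k\ge1$,
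$$|\Psi(p+c)-\Psi(q+c)|\le|\Psi(p)-\Psi(q)|,\qquad|\Psi(kp)-\Psi(kq)|\le k|\Psi(p)-\Psi(q)|,\tag{7}$$
$$\sigma(\psi(kp))\le\sqrt k\,\sigma(\psi(p)).\tag{8}$$

**Proof.** The number $\sqrt{\psi(y)}$ is the $L^2$ norm of $(1-y/R)_+^{(s-1)/2}$. This expression is nonnegative, and it is convex in $y$ because $s\ge3$. So $\sqrt\psi$ is convex. Since $1-\psi$ is concave, so is $\sqrt{1-\psi}$. Thus $\Psi$ is convex, $|\Psi'|$ is nonincreasing, and (7) follows by integration. Finally, (8) follows from $\psi(kp)\le\psi(p)$ and $1-\psi(kp)\le k(1-\psi(p))$. □

### 2.2 Stability Assertions

For any two distribution functions, let $d(F,G)$ be the supremum of $|\vartheta(P_F(B))-\vartheta(P_G(B))|$ over the sets
$$B=\{z:z_i>t\},\quad i=1,\dots,s,\qquad\text{and}\qquad B=\{z:z_1>t_1,\ z_2>t_2\}.$$

Throughout this subsection we assume:

1. $s\ge3$ and $F,G\in\mathcal A_s$, with generators $\psi$ and $\tilde\psi$,
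2. every $G_i$ is strictly increasing on the real line,
3. $0<\delta\le1/(20s)$ and $d(F,G)\le\delta/3$.

Put $\tilde\Psi=\vartheta\circ\tilde\psi$ and $\varepsilon(u)=\delta\sigma(u)+\delta^2$. A pair of positive numbers $(y,\tilde y)$ is called *matched* if $|\Psi(y)-\tilde\Psi(\tilde y)|\le\delta$.

Let $A$ be the bivariate copula given by $A(\psi(p),\psi(q))=\psi(p+q)$, and define $\tilde A$ likewise. By (7), both are 1-Lipschitz in each argument when arguments and values are measured on the scale $\vartheta$.

Given $u,v\in(0,1)$, choose $t_1,t_2$ with $\bar F_1(t_1)=u$ and $\bar F_2(t_2)=v$. On this scale, $\tilde A(\bar G_1(t_1),\bar G_2(t_2))$ is within $\delta/3$ of $A(u,v)$ and within $2\delta/3$ of $\tilde A(u,v)$. By continuity,
$$|\vartheta(A(u,v))-\vartheta(\tilde A(u,v))|\le\delta\quad\text{on }[0,1]^2.\tag{9}$$
Consequently, for all nonnegative arguments,
$$|\Psi(p+q)-\tilde\Psi(\tilde p+\tilde q)|\le|\Psi(p)-\tilde\Psi(\tilde p)|+|\Psi(q)-\tilde\Psi(\tilde q)|+\delta.\tag{10}$$

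We first pass from sums to real multiples. The middle step of the proof is the local Hyers–Ulam stability of Cauchy's equation, due to Skof [16].

**Lemma 2.** If $(y,\tilde y)$ is matched and $k\ge1$ is real, then
$$|\Psi(ky)-\tilde\Psi(k\tilde y)|\le5k\delta,\tag{11}$$
$$|\psi(ky)-\tilde\psi(k\tilde y)|\le Ck\,\varepsilon(\psi(y)).\tag{12}$$

**Proof.** The proof of (11) uses only Lemma 1 and (10), which are symmetric in the two generators. So it suffices to show $\tilde\Psi(k\tilde y)\ge\Psi(ky)-5k\delta$. If $\tilde\Psi(\tilde y)\le-1+\delta$, then $\Psi(ky)\le-1+2\delta$ and this is clear.

Otherwise define $\kappa=\Psi^{-1}\circ\tilde\Psi$ on $[0,\tilde y]$, put $y_0=\kappa(\tilde y)$, and define $e>0$ by
$$\Psi(y_0+e)=\Psi(y_0)-\delta>-1.$$
By (7) and strict monotonicity, $\Psi$ drops by more than $\delta$ on every interval that starts in $[0,y_0]$ and is longer than $e$. Hence (10) gives
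$$|\kappa(p+q)-\kappa(p)-\kappa(q)|\le e\qquad\text{for }p,q\ge0,\ p+q\le\tilde y.$$

Let $\Delta(p)=\kappa(p)-py_0/\tilde y$ and $M=\sup|\Delta|<\infty$. For $p\le\tilde y/2$, comparison with $\Delta(2p)$ gives $|\Delta(p)|\le(M+e)/2$. For $p>\tilde y/2$, the equality $\Delta(\tilde y)=0$ gives $|\Delta(p)|\le|\Delta(\tilde y-p)|+e$. Thus $M\le(M+e)/2+e$, that is, $M\le3e$.

Write $k=j+c$ with $j$ an integer and $0\le c<1$. Applying (10) $j$ times, and then (7), we get
$$\begin{aligned}\tilde\Psi(k\tilde y)&\ge\Psi(jy_0+\kappa(c\tilde y))-j\delta\ \ge\ \Psi(ky_0+3e)-j\delta\\&\ge\Psi(ky_0)-(j+3)\delta\ \ge\ \Psi(ky)-(j+3+k)\delta .\end{aligned}$$
This proves (11).

Let $\ell(k)$ be the left side of (12), and let $u=\psi(y)$. For $1\le k\le2$, the relations (11), (6) and (8) give $\ell(k)\le C\varepsilon(u)$. Next, $\psi(2ky)=A(v,v)$ with $v=\psi(ky)$, and similarly for $\tilde\psi$. Every copula is 1-Lipschitz in each argument, so (9), (6) and (8) give
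$$\ell(2k)\le2\ell(k)+3\sqrt k\,\varepsilon(u).$$
Divide by $2k$ and sum the geometric series over successive doublings. This yields (12). □

Define the *radius* associated with $G$ by
$$r_G(z)=\sum_{j=1}^s\tilde\psi^{-1}(\bar G_j(z_j)).$$
Let $\xi$ have distribution $F$, and put
$$Y_j=\psi^{-1}(\bar F_j(\xi_j)),\qquad\tilde Y_j=\tilde\psi^{-1}(\bar G_j(\xi_j)),\qquad R=\sum_jY_j,\qquad\tilde R=r_G(\xi).$$
Almost surely every pair $(Y_j,\tilde Y_j)$ is matched, and $R$ has the law used in (5).

**Proposition 1.** Let $(a,\tilde a)$ be matched and $u=\psi(a)$. If $\sigma(u)>7s\delta$, then
$$\mathsf E\,|H(R/a)-H(\tilde R/\tilde a)|\le Cs^2\,\delta\log(1/\delta)\,\sigma(u).$$

**Proof.** *Step 1: components above the threshold.* For a matched pair $(b,\tilde b)$ let
$$\Delta_j(b,\tilde b)=\big|\min\{1,b/Y_j\}-\min\{1,\tilde b/\tilde Y_j\}\big|.$$
We have $\min\{1,b/y\}=\int_1^\infty\mathbf 1\{y\le kb\}\,k^{-2}dk$. The events $\{Y_j>kb\}$ and $\{\tilde Y_j>k\tilde b\}$ are nested, because both variables are nondecreasing functions of $\xi_j$. Therefore
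$$\mathsf E\Delta_j(b,\tilde b)\le\int_1^\infty\big|\psi(kb)-P\{\tilde Y_j>k\tilde b\}\big|\,k^{-2}dk.$$

Let $w=\tilde\psi(k\tilde b)$. If $w=0$, the probability in the integrand is zero. Otherwise it equals $\bar F_j(t)$, where $\bar G_j(t)=w$. In both cases, by (6) and (8), it differs from $w$ by at most
$$2\delta\sigma(w)+\delta^2\le3k\,\varepsilon(\psi(b)).$$
By (12), the absolute value in the integral is at most $\min\{1,\,Ck\,\varepsilon(\psi(b))\}$. Splitting the integral at $k=\delta^{-2}$ gives
$$\mathsf E\Delta_j(b,\tilde b)\le C\log(1/\delta)\,\varepsilon(\psi(b)).\tag{13}$$

*Step 2: a pointwise comparison.* We claim that if $(b,\tilde b)$ is matched, $c>0$ and $\Psi(c)\ge\Psi(b)+6s\delta$, then
$$H(\tilde R/\tilde b)\le H(R/c)+s\sum_j\Delta_j(b,\tilde b).\tag{14}$$

Put $v_j=\tilde Y_j/\tilde b$ if $\tilde Y_j\le\tilde b$, and $v_j=\max\{1,Y_j/b\}$ otherwise. Let $V=\sum_jv_j$. Then $|1/v_j-\tilde b/\tilde Y_j|\le\Delta_j(b,\tilde b)$. The map $(t_j)\mapsto(\sum_j1/t_j)^{-1}$ has partial derivatives in $[0,1]$ on the positive orthant. The function $(1-t)_+^{s-1}$ is $(s-1)$-Lipschitz for $t\ge0$. Hence
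$$H(\tilde R/\tilde b)\le H(V)+s\sum_j\Delta_j(b,\tilde b).$$

Next we check that $\Psi(Y_j/v_j)\le\Psi(b)+6\delta/v_j$ for every $j$.

- If $\tilde Y_j\le\tilde b$, apply (11) to $(Y_j,\tilde Y_j)$ with $k=1/v_j$.
- If $\tilde Y_j>\tilde b$ and $Y_j\ge b$, then $Y_j/v_j=b$.
- If $\tilde Y_j>\tilde b$ and $Y_j<b$, then $v_j=1$ and $\Psi(Y_j)\le\tilde\Psi(\tilde b)+\delta\le\Psi(b)+2\delta$.

Jensen's inequality with the weights $v_j/V$ now gives
$$\Psi(R/V)\le\Psi(b)+6s\delta/V.$$
If $V\le1$, then $H(V)=0$. If $V>1$, then $\Psi(R/V)<\Psi(c)$, so $V<R/c$. In both cases $H(V)\le H(R/c)$, and (14) follows.

This step used only convexity, (11) and the matching. So (14) also holds with the roles of $(\Psi,Y,R)$ and $(\tilde\Psi,\tilde Y,\tilde R)$ exchanged.

*Step 3: conclusion.* Since $|\Psi(a)|<1-7s\delta$, there are $0<a_-<a<a_+$ and $\tilde a_+>0$ with
$$\Psi(a_-)=\Psi(a)+7s\delta,\qquad\Psi(a_+)=\tilde\Psi(\tilde a_+)=\Psi(a)-7s\delta.$$
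In particular $\tilde\Psi(\tilde a)\ge\tilde\Psi(\tilde a_+)+6s\delta$. The two versions of (14) give
$$H(R/a_+)-s\sum_j\Delta_j(a_+,\tilde a_+)\le H(\tilde R/\tilde a)\le H(R/a_-)+s\sum_j\Delta_j(a,\tilde a).$$
The value $H(R/a)$ lies between the same bounds. By (6),
$$\mathsf E[H(R/a_-)-H(R/a_+)]=\psi(a_-)-\psi(a_+)\le42s\delta\sigma(u).$$
Both $\varepsilon(u)$ and $\varepsilon(\psi(a_+))$ are at most $3\delta\sigma(u)$. The assertion follows from (13). □

We now keep the coordinates given by $G$ and replace the law of its radius. Let $\tau=(9s\delta)^2$, and let $[\,\cdot\,]$ denote projection onto $[\tau,1-\tau]$. For a positive random variable $\rho$ independent of $D$, let $G^\rho$ be the distribution function of the vector
$$\zeta_i=\bar G_i^{-1}\big([\tilde\psi(\rho D_i)]\big),\qquad i=1,\dots,s.\tag{15}$$

**Proposition 2.** Let $F$ have finite mean, and write $\sigma_i(z)=\sigma(F_i(z))$. If
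$$|\vartheta(P\{\rho>t\})-\vartheta(P\{\tilde R>t\})|\le\delta\quad\text{for every }t,$$
then
$$W(F,G^\rho)\le Cs^2\log(1/\delta)\sum_{i=1}^s\int_{-\infty}^\infty\min\{\delta\sigma_i(z),\ \sigma_i(z)^2\}\,dz.$$

**Proof.** Keep the joint law of $(R,\tilde R)$, and couple $\rho$ comonotonically with $\tilde R$. Take $D$ independent of all three. Define $\zeta$ by (15), and let $\xi_i'$ be the quantile of $F_i$ of order $1-\psi(RD_i)$. Then $\xi'$ has distribution $F$, and
$$\mathsf E\|\xi'-\zeta\|=\sum_i\int\pi_i(z)\,dz,$$
where $\pi_i(z)$ is the probability that exactly one of $\xi_i'$ and $\zeta_i$ exceeds $z$. Fix $i$ and $z$, and put $u=\bar F_i(z)$.

If $\bar G_i(z)<\tau$, then $\zeta_i\le z$ surely and $\sqrt u\le10s\delta\le1/2$. So $\pi_i(z)=\sigma(u)^2\le10s\delta\sigma(u)$. The case $\bar G_i(z)>1-\tau$ is symmetric.

Let $\tau<\bar G_i(z)<1-\tau$. Then $\sigma(u)>7s\delta$, and the pair $a=\psi^{-1}(u)$, $\tilde a=\tilde\psi^{-1}(\bar G_i(z))$ is matched. The two events in question are $\{RD_i>a\}$ and $\{\rho D_i>\tilde a\}$. Hence
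$$\pi_i(z)=\mathsf E|H(R/a)-H(\rho/\tilde a)|\le I+\mathsf E|H(\tilde R/\tilde a)-H(\rho/\tilde a)|,$$
where $I$ is the expectation bounded in Proposition 1.

Let $\mu$ be the law of $\tilde a/D_1$, and put
$$v=\int P\{\tilde R>t\}\,\mu(dt)=\mathsf EH(\tilde R/\tilde a).$$
By comonotonicity, (6) and the concavity of $\sigma$,
$$\mathsf E|H(\tilde R/\tilde a)-H(\rho/\tilde a)|=\int|P\{\tilde R>t\}-P\{\rho>t\}|\,\mu(dt)\le2\delta\sigma(v)+\delta^2.$$
Since $|v-u|\le I$, we have $\sigma(v)\le\sigma(u)+\sqrt I$. Therefore
$$\pi_i(z)\le2I+2\delta\sigma(u)+2\delta^2\le Cs^2\log(1/\delta)\,\delta\sigma(u).$$
In this range $\delta\sigma(u)\le\sigma(u)^2$, which completes the proof. □

### 2.3 Empirical Estimates

The next two facts are standard. For the second, compare [4].

**Lemma 3.** Let $Q^m$ be the empirical measure of $m\ge3$ independent observations from a distribution $Q$ on $R^2$, and let $\eta_m=7\sqrt{(\log m)/m}$. With probability at least $1-8m^{-6}$,
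$$|\vartheta(Q^m(B))-\vartheta(Q(B))|\le\eta_m\quad\text{for all }B=(t_1,\infty)\times(t_2,\infty),\quad t_1,t_2\ge-\infty.$$

**Proof.** The Kullback–Leibler divergence of two Bernoulli laws with parameters $u,v$ is at least
$$(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2\ge\tfrac12(\vartheta(u)-\vartheta(v))^2.$$
By the Chernoff bound [11, Theorem 1], the deviation for a fixed set exceeds $4\sqrt{(\log m)/m}$ with probability at most $2m^{-8}$.

In each coordinate take the empty set, the whole line, and the open and closed upper half-lines starting at the quantiles of orders $j/m$, $0<j<m$. These give at most $4m^2$ products. Every $B$ lies between two products whose probabilities differ by at most $2/m$, hence by at most $3/\sqrt m$ on the scale $\vartheta$. A union bound finishes the proof. □

**Lemma 4.** For an independent sample, every $z$ and $\sigma=\sigma(F_i(z))$,
$$\tfrac14\min\{\sigma N^{-1/2},\sigma^2\}\le\mathsf E|F_i^N(z)-F_i(z)|\le2\min\{\sigma N^{-1/2},\sigma^2\}.$$

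**Proof.** The variable $Z=N(F_i^N(z)-F_i(z))$ has variance $v\in[N\sigma^2/2,\,N\sigma^2]$. Clearly $\mathsf E|Z|\le\min\{\sqrt v,2v\}$. Since $\mathsf EZ^4\le v+3v^2$, Hölder's inequality gives $\mathsf E|Z|\ge v/\sqrt{1+3v}\ge\frac12\min\{v,\sqrt v\}$. □

We can now define the estimate. The members of $\mathcal A_s$ with strictly increasing marginals are dense in $\mathcal A_s$ for the uniform metric: keep the copula and mix each marginal with a small normal part. As continuous functions on $[-\infty,\infty]^s$, they form a separable set. Fix a dense sequence of them, each with a generator.

**Definition.** Let $m=\lfloor N/2\rfloor\ge3$ and $\delta=9\eta_m$, with $N$ so large that $\delta\le1/(20s)$.

1. Let $G$ be the first member of the sequence with $d(G,F^m)\le2\eta_m$, where $F^m$ is determined by $\xi^1,\dots,\xi^m$. If there is none, take the first member.
2. Let $\rho$ have the empirical distribution of $r_G(\xi^{m+1}),\dots,r_G(\xi^{2m})$.

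The *radial estimate* is $\hat F^N=G^\rho$.

### 2.4 Tools for the Lower Bounds

**Lemma 5.** Let $\mathcal K$ be the set of 1-Lipschitz functions that vanish outside a given cube. There is a map $x\mapsto f_x$ from $[0,1]$ onto $\mathcal K$ such that $f_x(z)$ is bounded and uniformly continuous in $(x,z)$.

**Proof.** The set $\mathcal K$ is convex, and it is compact in the uniform norm. Every nonempty compact metric space is a continuous image of the Cantor set. Extend such a map linearly over the gaps of the Cantor set. □

Let $F$ be the simplex distribution of $RD$, let $1\le r<s$ and $k=s-r$. All $r$-dimensional marginals of $F$ coincide, and we denote them by $F^{(r)}$.

Put $B=D_1+\dots+D_r$. This variable has the Beta$(r,k)$ law and is a product of independent Beta$(j,1)$ variables $B_j$, $r\le j<s$. The marginal $F^{(r)}$ is the law of $RB$ times an independent uniform point of the simplex in $R^r$. If $G$ is another simplex distribution, with radius $R'$, then
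$$W(F,G)=W(R,R'),\qquad W(F^{(r)},G^{(r)})=W(RB,R'B).\tag{16}$$
Indeed, "$\le$" follows by using the same point of the simplex in both vectors, and "$\ge$" holds because the norm is 1-Lipschitz.

If $R$ has density $p$, then $RB$ has density
$$(Tp)(t)=\frac{(s-1)!}{(r-1)!\,(k-1)!}\;t^{r-1}\int_t^\infty(v-t)^{k-1}v^{1-s}p(v)\,dv.\tag{17}$$

## 3 Main Results

We use the following assumptions.

- **A.1** $X$ is nonempty and compact. The function $g_0$ is continuous, and Lipschitz in $z$ with a constant $L$ not depending on $x$.
- **A.2** $\xi^1,\xi^2,\dots$ are independent with distribution function $F$, and $F$ has finite mean.
- **A.3** $s\ge3$ and $F\in\mathcal A_s$.

We call a problem *regular* if $X=[0,1]$ and $g_0$ is bounded, uniformly continuous and 1-Lipschitz in $z$. Regular problems satisfy A.1 and all the conditions on the objective in [12, Theorems 3 and 4].

### 3.1 Limits of the Reduction to Marginals

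We first record what Dudley's argument [7] means for the ordinary empirical estimate.

**Theorem 1.** If $F$ has a density bounded away from zero on some cube, then there are a regular problem and $c>0$ such that
$$\varphi(F)-\varphi(F^N)\ge cN^{-1/s}\quad\text{for every }N\text{ and every sample.}$$

**Proof.** Apply Lemma 5 to the cube and put $g_0(x,z)=f_x(z)-\mathsf E_Ff_x(\xi)$. Then $\varphi(F)=0$. Let $f\in\mathcal K$ be the distance to the union of the sample and the complement of the cube. It vanishes on the sample. By a volume count, $f\ge c'N^{-1/s}$ on at least half of the cube, with $c'>0$ depending only on the cube. Hence $\varphi(F^N)\le-\mathsf E_Ff(\xi)\le-cN^{-1/s}$. □

Thus Theorem 3 of [12] fails for independent exponential components when $s\ge3$. Theorem 4 of [12] fails for the multivariate Pareto distribution when $1/s<1/2-1/\alpha$.

A simplex distribution is determined by a single one-dimensional marginal, so this subclass is a favourable case for a bound like (3). The next theorem shows what holds there.

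**Theorem 2.** Let $1\le r<s$ and $k=s-r$.

1. If A.1 holds and $F,G$ are simplex distributions, both with $\mathsf E\|\xi\|\le M$, then
$$|\varphi(F)-\varphi(G)|\le C_sL\,M^{k/(k+1)}\,W(F^{(r)},G^{(r)})^{1/(k+1)}.$$

There is, moreover, one regular problem for which the following two assertions hold in the class of simplex distributions with $\|\xi\|\le3$.

2. There are pairs $F,G$ with arbitrarily small $W(F^{(r)},G^{(r)})>0$ and
$$|\varphi(F)-\varphi(G)|\ge c_s\,W(F^{(r)},G^{(r)})^{1/(k+1)}.$$
3. Suppose that each of $N$ independent observations shows at most $r$ components, selected before it is drawn. Then every decision $\hat x$ based on these data satisfies
$$\sup_F\ \mathsf E\Big[\int g_0(\hat x,z)\,dF(z)-\varphi(F)\Big]\ge c_sN^{-1/(2k+1)}.$$

**Proof.** *Assertion 1.* We use an interpolation of Landau–Kolmogorov type. Let $f$ be 1-Lipschitz on $[0,\infty)$, let $\chi$ be a smooth probability density supported in $[-1,1]$, and let $0<h\le1$. Put
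$$f_h(t)=\int f(te^{hv})\chi(v)\,dv,\qquad\Theta=t\,\frac{d}{dt}.$$
Then $|f_h(t)-f(t)|\le2ht$. For $j\le k$, the function
$$\Theta^jf_h(t)=(-h)^{-j}\int f(te^{hv})\chi^{(j)}(v)\,dv$$
is $C_sh^{-j}$-Lipschitz. For any smooth Lipschitz function $q$ on $(0,\infty)$,
$$\mathsf E\,(q+\Theta q/j)(tB_j)=\int_0^1\frac{d}{db}\big(b^jq(tb)\big)\,db=q(t).$$
So $f^*=\prod_{j=r}^{s-1}(1+\Theta/j)f_h$ is $C_sh^{-k}$-Lipschitz and satisfies $\mathsf Ef^*(tB)=f_h(t)$. By (16) and Kantorovich duality,
$$W(F,G)\le4Mh+C_sh^{-k}\,W(F^{(r)},G^{(r)}).$$
Choose $h^{k+1}=W(F^{(r)},G^{(r)})/(2M)\le1$, or let $h\to0$ if this distance vanishes. Then apply (2).

*The example.* Let $\phi\ne0$ be smooth and supported in $[1/3,2/3]$. For a positive integer $J$ put $h=1/J$ and $t_j=1+(j-1)h$, and define
$$p_j(v)=\lambda\,v^{s-1}\phi^{(s)}\big((v-t_j)/h\big),\qquad j=1,\dots,J.$$
Here $\lambda=\lambda(s)>0$ is so small that $|p_j|\le1/4$. Integration by parts gives $\int p_j=0$ and, by (17),
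$$(Tp_j)(t)=(-1)^k\frac{(s-1)!}{(r-1)!}\,\lambda\,h^k\,t^{r-1}\phi^{(r)}\big((t-t_j)/h\big).\tag{18}$$
This function is supported in $[t_j,t_j+h]$, is bounded by $C_sh^k$, and has integral zero.

For $\omega\in\{-1,1\}^J$, let $\Phi_\omega$ be the simplex distribution whose radius has density
$$p_\omega=\tfrac12\mathbf 1_{[1,3]}+\sum_j\omega_jp_j.$$
Let $\Phi_0$ correspond to $\frac12\mathbf 1_{[1,3]}$. Apply Lemma 5 to the interval $[1,2]$ and put
$$g_0(x,z)=f_x(\|z\|)-\mathsf E_{\Phi_0}f_x(\|\xi\|).$$
This problem is regular and does not depend on $J$. Its objective under $\Phi_\omega$ is $\sum_j\omega_j\int f_xp_j$.

Let $\gamma_j$ be the maximum of $\int fp_j$ over all 1-Lipschitz $f$. A constant multiple of $h\,\phi^{(s)}((v-t_j)/h)$ shows that $\gamma_j\ge c_sh^2$.

Restrict a maximizer to the middle third of $[t_j,t_j+h]$, normalize it to vanish at the midpoint, and extend it linearly to zero at both ends of the interval. The result is still 1-Lipschitz. These pieces can be joined with arbitrary signs, so
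$$\varphi(\Phi_0)=0,\qquad\varphi(\Phi_\omega)=-\sum_j\gamma_j\le-c_sh.$$

*Assertion 2.* By (16) and (18),
$$0<W(\Phi_0^{(r)},\Phi_\omega^{(r)})\le h\sum_j\int|Tp_j|\le C_sh^{k+1}.$$
Let $J\to\infty$.

*Assertion 3.* We use Assouad's method. We may assume that exactly $r$ components are shown, so that the data form a sample from $\Phi_\omega^{(r)}$. By (17), $Tp_\omega\ge c_s$ on $[1,2]$.

If $\omega$ and $\omega'$ differ in one coordinate, (18) bounds the $\chi^2$ divergence for one observation by $C_sh^{2k+1}$. Take $J=\lceil(4C_sN)^{1/(2k+1)}\rceil$. The two laws of the whole sample then have $\chi^2$ divergence at most $e^{1/4}-1$, and total variation distance at most $1/2$.

Under $\Phi_\omega$ the loss of $\hat x$ is
$$\sum_j\Big(\gamma_j+\omega_j\int f_{\hat x}p_j\Big)\ge\sum_j\gamma_j\,\mathbf 1\Big\{\omega_j\int f_{\hat x}p_j\ge0\Big\}.$$
For each $j$, pair the vectors $\omega$ that differ only in coordinate $j$. This shows that the $j$-th event has probability at least $1/4$ on average over $\omega$. The average expected loss is therefore at least $\frac14\sum_j\gamma_j\ge c_sh$. □

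**Remark.** For $r=1$ the correct exponent in (3), on simplex distributions with bounded means, is thus $1/s$. The exponent $1/(2k+1)$ in assertion 3 is familiar from pointwise estimation of the mixing distribution of a $k$-monotone density [3]. We do not claim that it is attained over $\mathcal A_s$.

### 3.2 Convergence Rate

**Theorem 3.** Let A.2 and A.3 hold. Let $N$ be so large that $m=\lfloor N/2\rfloor\ge3$ and $9\eta_m\le1/(20s)$. Then, with probability at least $1-1/N$,
$$W(F,\hat F^N)\le b_N:=Cs^2(\log N)^{3/2}\sum_{i=1}^s\mathsf E\int_{-\infty}^\infty|F_i(z)-F_i^N(z)|\,dz,$$
where $C$ is an absolute constant. On the same event, for all problems satisfying A.1,

1. $|\varphi(\hat F^N)-\varphi(F)|\le Lb_N$,
2. every optimal solution for $\hat F^N$ is $2Lb_N$-optimal for $F$.

**Proof.** By Lemma 3, $d(F,F^m)\le\eta_m$ except with probability $8(s+1)m^{-6}$. On this event, by density, the first step of the definition finds $G$ with $d(G,F^m)\le2\eta_m$. Hence $d(F,G)\le3\eta_m=\delta/3$.

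Given the first half of the sample, the values $r_G(\xi^{m+1}),\dots,r_G(\xi^{2m})$ are independent copies of $\tilde R$. By Lemma 3 again, the condition of Proposition 2 holds except with probability $8m^{-6}$. The total exceptional probability is at most $8(s+2)m^{-6}\le1/N$.

Apply Proposition 2. We have $\log(1/\delta)\le\log N$, and Lemma 4 gives
$$\min\{\delta\sigma_i(z),\sigma_i(z)^2\}\le C\sqrt{\log N}\ \mathsf E|F_i^N(z)-F_i(z)|.$$
This proves the bound on $W$. Both remaining assertions follow from (2). □

For $\alpha_1,\dots,\alpha_s>1$ and $z_0>0$, let $\mathcal F$ be the set of $F\in\mathcal A_s$ with
$$P\{|\xi_i|>z\}\le(z_0/z)^{\alpha_i}\quad\text{for }z\ge z_0,\ i=1,\dots,s.$$
Put $\alpha=\min_i\alpha_i$ and $\beta^*=\min\{1/2,\,1-1/\alpha\}$.

**Theorem 4.** Let $s\ge3$, and let the observations be independent.

1. If A.1 holds, $\beta<\beta^*$ and $t>0$, then
$$\sup_{F\in\mathcal F}P\{N^\beta|\varphi(\hat F^N)-\varphi(F)|>t\}\longrightarrow0\quad(N\to\infty).$$
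2. There are a problem satisfying A.1 and $c>0$ such that, for every $N$ and every estimate $\hat\varphi$,
$$\sup_{F\in\mathcal F}P\{N^{\beta^*}|\hat\varphi-\varphi(F)|\ge c\}\ge\tfrac14 .$$

**Proof.** We have $\sigma_i(z)^2\le\min\{1,(z_0/|z|)^{\alpha_i}\}$. Use Lemma 4 and split the integral at $|z|=z_0N^{1/\alpha_i}$. Uniformly over $\mathcal F$,
$$\mathsf E\int|F_i-F_i^N|\,dz=\begin{cases}O(N^{-1/2}),&\alpha_i>2,\\O(N^{-1/2}\log N),&\alpha_i=2,\\O(N^{-(1-1/\alpha_i)}),&1<\alpha_i<2.\end{cases}$$
Assertion 1 now follows from Theorem 3.

Assertion 2 is the usual two-point bound for a mean; compare [6]. Let $\alpha_i=\alpha$ and $g_0(x,z)=z_i$. Start from independent components uniform on $[0,z_0]$, and change the $i$-th marginal in one of two ways.

- Multiply its density by $1+\frac12N^{-1/2}$ on the upper half of the interval and by $1-\frac12N^{-1/2}$ on the lower half. The mean changes by $z_0/(8\sqrt N)$, and the $\chi^2$ divergence is $1/(4N)$.
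- Mix it, with weight $1/(2N)$, with the uniform law on $[z_1/2,z_1]$, where $z_1=z_0(2N)^{1/\alpha}$. The mean changes by at least $z_1/(8N)$.

All these distributions belong to $\mathcal F$. In both cases the two laws of the sample have total variation distance at most $1/2$. Under one of the two, any estimate therefore errs by at least half the change of the mean with probability at least $1/4$. □

## 4 Application to More General Problems

The radial estimate does not depend on the objective, and Theorem 3 bounds $W(F,\hat F^N)$ itself. Under A.2 and A.3, the upper bounds therefore extend to two further types of problems from [12].

### 4.1 Problems with an Inner Expectation

Consider the problem:

Find
$$\inf\{\mathsf E_F\,g(x,\xi,\mathsf E_Fh(x,\xi))\mid x\in X\}.$$

Let $g$ and $h$ be continuous. Let $g$ be $L$-Lipschitz in each of its last two arguments, and let $h$ be $L_h$-Lipschitz in $z$. Coupling $F$ with $\hat F^N$ changes the inner expectation by at most $L_hW(F,\hat F^N)$. So the objective changes by at most $L(1+L_h)W(F,\hat F^N)$. Theorem 3 and assertion 1 of Theorem 4 hold with $L(1+L_h)$ in place of $L$. This covers the mean–absolute deviation criterion for any continuous return function that is Lipschitz in $z$ uniformly in $x$.

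### 4.2 Multiobjective Problems

Let $g_1,\dots,g_l$ satisfy A.1. On the event of Theorem 3, the vectors $(\mathsf Eg_j(x,\xi))_{j\le l}$ computed under $F$ and under $\hat F^N$ differ by at most $Lb_N$ in each coordinate, for every $x$. Hence the two sets of attainable criterion vectors are within Hausdorff distance $Lb_N$ in the maximum norm. The optimal values of all convex combinations of the criteria are estimated with this accuracy at once.

## 5 Conclusion

The marginal bound (3) does not hold even for simplex distributions, where its exact exponent under bounded means is $1/s$. The ordinary empirical estimate can have an error of order $N^{-1/s}$ even for the multivariate Pareto distribution. Under Archimedean dependence with $s\ge3$ and continuous marginals, the aim behind (3) can nevertheless be reached from complete independent observations. One fits the marginals and one bivariate distribution, and then estimates the law of a single radial statistic. Under Pareto tails this gives the exponent $\min\{1/2,\,1-1/\min_i\alpha_i\}$, which cannot be improved.

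We have not shown that the factors $s^2$ and $(\log N)^{3/2}$ in (4) are necessary. We also give no bound on the work needed to find the preliminary distribution $G$. By Proposition 2, any Archimedean fit with strictly increasing marginals and the same accuracy can be used in its place.
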